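# Sharp Thresholds for Implicit Regularization: Gradient Descent Completes Well-Conditioned PSD Matrices of Small Rank at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Chi and Chen showed that spectrally initialized gradient descent, with no regularization, completes an $n\times n$ positive semidefinite (PSD) matrix of rank $r$, incoherence $\mu$ and bounded condition number once the sampling rate obeys $np\gtrsim\mu^3r^3\log^3n$. We sharpen this guarantee for noiseless data. First, the same algorithm converges linearly when $np\ge\max\{(1+\varepsilon)\mu r\log(nr),\,C\mu^2r^2\}$. For $\mu r=o(\log n)$, this matches the minimax lower bound including its leading constant. Second, suppose that $\mu$ and $r$ are bounded and that the rows of the true factor satisfy an anti-concentration condition. If the entries are revealed one at a time in random order, then with probability tending to one, gradient descent succeeds from the first moment at which the completion is unique. At that moment the loss can be arbitrarily flat along some rows. The proof controls these rows by combining a short leave-one-out argument with estimates on the sampling graph that hold for all time.

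## 1 Introduction

### 1.1 Matrix completion and nonconvex least squares

Let $M^\star=X^\star X^{\star\top}\in\mathbb R^{n\times n}$ have rank $r$. Suppose that we see its entries on a symmetric set $\Omega$, which contains each pair $(j,k)$, $j\le k$, independently with probability $p$. A standard approach is to minimize

$$f(X)=\frac1{4p}\sum_{(j,k)\in\Omega}\big((XX^\top)_{jk}-M^\star_{jk}\big)^2,\qquad X\in\mathbb R^{n\times r}.$$

Early guarantees used trimming, projections or penalties to keep the rows of $X$ small. Ma, Wang, Chi and Chen [1, Theorem 2] proved that gradient descent keeps them small unaided, and called this implicit regularization.

### 1.2 Does omitting regularization cost samples?

No method can recover every $\mu$-incoherent matrix when $np$ is below about $\mu r\log n$ [2]. The condition in [1] exceeds this by a factor of order $\mu^2r^2\log^2n$. Recent work closes the gap up to a constant factor for nuclear norm minimization (see Section 4). It remains to ask whether the simplest algorithm needs *any* more samples than the best possible one.

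### 1.3 This paper

For noiseless, well-conditioned PSD matrices of small rank, we show that it does not.

| Result | Sufficient condition | Further restrictions |
|---|---|---|
| [1] | $np\ge C\mu^3r^3\log^3n$ | none |
| Theorem 1 | $np\ge\max\{(1+\varepsilon)\mu r\log(nr),C\mu^2r^2\}$ | none; sharp if $\mu r=o(\log n)$ |
| Theorem 3 | the completion is unique | bounded $\mu,r$; anti-concentrated rows |

Unlike [1], we do not treat noise. We also do not address its theorems on phase retrieval and blind deconvolution.

### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the spectral norm, the Frobenius norm and the largest row norm. The entrywise product is $\circ$, and $\operatorname{skew}(C)=(C-C^\top)/2$. The rows of $X$ and $X^\star$ are $x_i^\top$ and $x_i^{\star\top}$, and $X_U$ keeps the rows in $U$.

To *align* $X$ with $Y$ is to replace $X$ by $XH$, where $H$ is an orthogonal matrix attaining $\operatorname{dist}(X,Y)=\min_H\|XH-Y\|_F$. After alignment, $X^\top Y$ is symmetric. The constants $c,C$, and those in $\lesssim$ and $O(\cdot)$, depend only on the quantities fixed in the relevant theorem.

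## 2 A case study: recovering one row

For motivation, suppose that all rows except the $i$th are known and that $(i,i)\notin\Omega$. Then $f$ is quadratic in $x_i$, with Hessian proportional to

$$G_i^\star=\frac1{p\,\sigma_{\min}}\sum_{j:(i,j)\in\Omega}x_j^\star x_j^{\star\top},\tag{1}$$

where $\sigma_{\min}$ is the smallest nonzero eigenvalue of $M^\star$. The row is determined exactly when $G_i^\star$ is nonsingular.

With many samples, every $G_i^\star$ is close to its mean. The loss is then restricted strongly convex in a small $\ell_{2,\infty}$ ball, which is the region used in [1]. Near the threshold, some rows of the initial estimate may have relative error of order one, and some $G_i^\star$ may be nearly singular. We therefore track a different quantity: the *average* error over the neighbors of each row.

## 3 Main results

Write $M^\star=U^\star\Sigma^\star U^{\star\top}$ and $X^\star=U^\star(\Sigma^\star)^{1/2}$. Let $\sigma_{\max}=\|M^\star\|$, $\kappa=\sigma_{\max}/\sigma_{\min}$ and $\mu=\frac nr\|U^\star\|_{2,\infty}^2$. The algorithm is that of [1].

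> **Algorithm 1.** Let $U^0\Sigma^0U^{0\top}$ collect the $r$ largest eigenvalues of $p^{-1}\mathcal P_\Omega(M^\star)$, with negative ones replaced by zero. Here $\mathcal P_\Omega$ zeroes the unobserved entries. Set $X^0=U^0(\Sigma^0)^{1/2}$ and iterate $X^{t+1}=X^t-\eta\nabla f(X^t)$.

### 3.1 The minimax threshold

**Theorem 1.** Fix $\varepsilon\in(0,\frac12]$, $\eta_0\in(0,\frac1{200}]$ and an upper bound on $\kappa$. Let $\eta=\eta_0/\sigma_{\max}$. There are constants $C_0,C>0$ and $\rho<1$ such that, if

$$np\ge(1+\varepsilon)\mu r\log(nr)\qquad\text{and}\qquad np\ge C_0\mu^2r^2,$$

then with probability $1-O(n^{-\varepsilon/2})$, for all $t\ge0$,

$$\|X^tH^t-X^\star\|_F\le C\rho^t\sqrt{\frac{\mu r}{np}}\,\|X^\star\|_F,\qquad \|X^tH^t-X^\star\|_{2,\infty}\le C\rho^t\sqrt{\frac{\mu r(r+\log n)}{np}}\,\|X^\star\|_{2,\infty}.$$

Here $H^t$ aligns $X^t$ with $X^\star$.

This weakens the sampling condition of [1] for all $\mu$ and $r$. When $\mu r=o(\log n)$, it shows that $np\ge(1+\varepsilon)\mu r\log n$ suffices.

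The construction of Candès and Tao [2] shows that the constant $1$ is optimal. Let $b=n/(\mu r)$ be an integer and $\Sigma^\star=I$. Give $U^\star$ disjointly supported columns, each with $b$ entries $\pm b^{-1/2}$ of random sign. If $np\le(1-\varepsilon)\mu r\log n$, then with probability $1-o(1)$ some index in the first block has no observed off-diagonal entry within that block. Flipping its sign changes $M^\star$ but not the data. Hence every method fails with probability at least $\frac12-o(1)$.

### 3.2 The threshold for a given matrix

Many matrices can be determined from fewer samples than the worst case requires. Call $M^\star$ **$(q,\vartheta)$-spread** if, for every unit $v\in\mathbb R^r$, at least $qn$ entries of $U^\star v$ have magnitude at least $\vartheta/\sqrt n$. Let $\lambda$ be the minimum of $1$ and all nonzero eigenvalues of $G_1^\star,\dots,G_n^\star$.

**Theorem 2.** Fix $r$, upper bounds on $\mu$ and $\kappa$, and numbers $q,\vartheta\in(0,1]$, $\varepsilon\in(0,\frac12]$, $\eta_0\in(0,\frac1{200}]$. Let $M^\star$ be $(q,\vartheta)$-spread and $\eta=\eta_0/(\mu r\sigma_{\max})$. If $qnp\ge(\frac12+\varepsilon)\log n$, then the following hold with probability $1-O(n^{-\varepsilon/4})$.

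(a) $\|X^t\|_{2,\infty}\le C\|X^\star\|_{2,\infty}$ for all $t$.

(b) The iterates converge to a point $X^\infty$ with $f(X^\infty)=0$, and
$$\|X^t-X^\infty\|_F\le C\lambda^{-1/2}(1-c\lambda)^t\|X^\star\|_F.$$

(c) If every $G_i^\star$ is nonsingular, then $X^\infty X^{\infty\top}=M^\star$. Otherwise, infinitely many rank-$r$ PSD matrices agree with $M^\star$ on $\Omega$.

(d) If $qnp\ge(1+\varepsilon)\log n$, then every $G_i^\star$ is nonsingular and $\lambda\ge c$.

Now reveal the $N=n(n+1)/2$ positions in uniformly random order. Let $\Omega_m$ consist of the first $m$ positions and their transposes. Let $\tau$ be the first $m$ for which $M^\star$ is the only rank-$r$ PSD matrix consistent with the entries on $\Omega_m$.

**Theorem 3.** Let $M^\star$ and $\eta$ be as in Theorem 2. Suppose that, for some fixed $q_0<2q$ and some unit $v$, the vector $U^\star v$ has at most $q_0n$ nonzero entries. Then with probability $1-o(1)$, for every $m\ge\tau$, Algorithm 1 run on $\Omega_m$ with $p=m/N$ satisfies $X^tX^{t\top}\to M^\star$.

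The assumption on $q_0$ is automatic if $q>\frac12$.

The assumptions on $M^\star$ also hold, almost surely for large $n$, when a factor of $M^\star$ has independent rows drawn from *any* fixed bounded distribution spanning $\mathbb R^r$. To see this, let $1-q_\infty$ be the largest mass of a hyperplane through the origin. By compactness of the sphere, all sufficiently thin slabs around such hyperplanes have mass at most $1-0.9q_\infty$. The uniform law of large numbers for slabs then allows $q=0.8q_\infty$ and $q_0=1.1q_\infty$.

## 4 Related work

Guarantees for regularized nonconvex completion include [3, 4]. The closest work to ours is [1], together with its refinement by Chen, Liu and Li [5]. The latter requires $np\gtrsim\mu^2r^2\log n$ at bounded condition number, in the rectangular setting.

For nuclear norm minimization, Ding and Chen [6] obtained $np\gtrsim\mu r\log(2\mu r)\log n$. The optimal order $\mu r\log n$ was reached in [7, 8]. Cai, Lu and You [9] obtain bounds within a logarithmic factor of this order for Riemannian methods with a multiscale initialization, and [10] studies another nonconvex algorithm. For large $\mu r$, the bounds in [6–9] are smaller than that of Theorem 1. To our knowledge, none of these works identifies the leading constant or reaches the moment of uniqueness.

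Uniqueness of a completion is closely related to graph rigidity [11], for which a hitting-time theorem is known [12]. That theorem concerns generic configurations and does not analyze an algorithm.

We use several existing ideas. Leave-one-out gradient sequences come from [1]. Lemma 3 is a form of the row concentration used by Abbe, Fan, Wang and Zhong [13]. Bounding sampled low-rank matrices through the spectral gap of the graph follows [14]. The separation of low-degree vertices is classical in random graph theory [15]. Bounding the length of a trajectory through a gradient inequality is Łojasiewicz's method; see [16].

## 5 A recipe for trajectory analysis near the threshold

Both analyses have three steps.

1. Show that bounded rows and small neighborhood averages of the error give enough curvature.
2. Bound the error of each row by the average error of its neighbors.
3. Show that these averages stay small.

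**Conventions.** We take $n$ large. Rescale so that $\sigma_{\min}=n$, then divide $f$ by $n$ and multiply $\eta$ by $n$. Put

$$d=np,\qquad L^2=\kappa\mu r,\qquad\chi=L^2/\sqrt d,\qquad\Sigma=X^{\star\top}X^\star/n.$$

Thus $\|x_i^\star\|\le L$ and $I\preceq\Sigma\preceq\kappa I$. Let $\Gamma=25\kappa$ for Theorem 1, and $\Gamma=25L^2$ for Theorems 2 and 3. In all cases,

$$\eta\asymp\Gamma\asymp1,\qquad 8\eta\Gamma\le1,\qquad d\gtrsim L^2\log n,\qquad d\ge\tfrac12\log n.$$

We may take $\chi$ below any prescribed constant. Note that $L/\sqrt n\le L/\sqrt d\le\chi$.

View $\Omega$ as a graph, with loops allowed. Let $A$ be its adjacency matrix, $N(i)$ its neighborhoods, and $E=A/d-\mathbf 1\mathbf 1^\top/n$. For $X$ with rows indexed by $U\subseteq[n]$, define

$$R_U(X)=\tfrac1dA_{UU}\circ(XX^\top-M^\star_{UU}),\qquad f_U(X)=\tfrac d4\|R_U(X)\|_F^2,\qquad G_i(X)=\tfrac1d\sum_{j\in N(i)\cap U}x_jx_j^\top.$$

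Then $\nabla f_U(X)=R_U(X)X$ and $G_i(X^\star)=G_i^\star$. We omit the subscript $U=[n]$. Gradient steps commute with right multiplication by orthogonal matrices.

The seminorm $|X|_{\rm nb}=\max_i\|G_i(X)\|^{1/2}$ measures neighborhood averages. Adding $D$ to $X$ moves the square roots of the eigenvalues of $G_i(X)$ by at most $|D|_{\rm nb}\le\|D\|_F/\sqrt d$.

If $\Delta=X-X^\star_U$ has rows $\delta_i^\top$, then row $i$ of the gradient is

$$\nabla_if_U(X)=G_i(X)\delta_i+\frac1d\sum_{j\in N(i)\cap U}x_j\,\delta_j^\top x_i^\star.\tag{2}$$

## 6 Analysis for the minimax threshold

The lemmas in this section hold in the settings of both Theorems 1 and 2. They are proved in Appendix A.

### 6.1 Step 1: local geometry

**Lemma 1.** With probability $1-O(n^{-10})$, we have $\|E\|\lesssim d^{-1/2}$ and $\|E\circ M^\star\|\lesssim L/\sqrt d$, and for all $i$,

$$|N(i)|\le20d,\qquad G_i^\star\preceq0.8\,\Gamma I,\qquad\|G_i^\star-\Sigma\|\lesssim L\sqrt{\log n/d}.$$

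We work on this event. Recall that $\|E\circ(PQ^\top)\|\le\|E\|\|P\|_{2,\infty}\|Q\|_{2,\infty}$. If $X$ has rows of norm $O(L)$ and $\Delta=X-X_U^\star$ obeys $\|\Delta\|_F\le\sqrt n$, it follows that

$$\|R_U(X)\|\lesssim\chi\|\Delta\|_{2,\infty}/L+\|\Delta\|_F/\sqrt n.\tag{3}$$

The next lemma allows a set $W$ of rows with no curvature.

**Lemma 2.** Let $U=S\sqcup W$ with $A_{WW}=0$. Let $X,Y\in\mathbb R^{U\times r}$ have rows of norm at most $b$, with $X^\top Y$ symmetric. Put $V=X-Y$, $Z=(X+Y)/2$ and

$$\theta=\max\{b^2\|E\|,\|R_U(X)\|,\|R_U(Y)\|\}.$$

Suppose that $G_i(Z)\preceq\Gamma I$ on $U$ and $G_i(Z)\succeq\gamma I$ on $S$, where $0<\gamma\le\Gamma$. Then $\|\nabla f_U(X)-\nabla f_U(Y)\|_F\le(2\Gamma+\theta)\|V\|_F$. Moreover, for any $F$, the matrix $V^+=V-\eta(\nabla f_U(X)-\nabla f_U(Y)+F)$ obeys

$$\begin{aligned}\|V^+\|_F^2\le{}&\Big(1+\tfrac{2\eta b^2|W|}n+4\eta^2\theta^2\Big)\|V\|_F^2-\eta\gamma\|V_S\|_F^2+8\eta\theta\|V_S\|_F\|V\|_F\\&-2\eta\langle F,V\rangle+4\eta^2\|F\|_F^2.\end{aligned}\tag{4}$$

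If $W=\emptyset$ and $\theta\le\gamma/20$, then

$$\|V^+\|_F^2\le\big(1-\tfrac{\eta\gamma}4\big)\|V\|_F^2+\tfrac{5\eta}\gamma\|F\|_F^2,\qquad\tfrac1d\|A_{UU}\circ(XX^\top-YY^\top)\|_F^2\ge\gamma\|V\|_F^2.\tag{5}$$

### 6.2 Step 2: leave-one-out sequences

Let $U_l=[n]\setminus\{l\}$. Let $Y^{t,l}$ be the iterates of Algorithm 1 on the submatrix indexed by $U_l$, with the same $p$ and $\eta$. Let $D^{t,l}$ be the error of $Y^{t,l}$ after alignment with $X^\star_{U_l}$. These matrices are independent of row $l$ of $A$.

**Lemma 3.** Let $D\in\mathbb R^{U_l\times k}$, with $k\le n$, be independent of row $l$ of $A$. For any $\nu\in(0,1)$, with probability at least $1-n^{-12}$,

$$\|G_l(D)\|\le\nu\|D\|_{2,\infty}^2/L^2+e^{C/\nu}\|D\|_F^2/n.$$

For the rest of this section, put $\Delta^t=X^tH^t-X^\star$ and

$$\varphi_t=\frac{\|\Delta^t\|_F}{\sqrt n},\qquad\xi_t=\frac{\|\Delta^t\|_{2,\infty}}L,\qquad\beta_t=\max_l\frac{\operatorname{dist}(Y^{t,l},X^t_{U_l})}L,\qquad w_t=\xi_t+\beta_t.$$

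**Lemma 4.** Fix $\nu\in(0,1)$, and let $\chi$ be small enough in terms of $\nu$. With probability $1-O(n^{-10})$, every $t\le n$ with $\varphi_t+L\beta_t/\sqrt n\le c$ satisfies

$$|\Delta^t|_{\rm nb}\le C\sqrt\nu\,w_t+C_\nu\varphi_t.$$

Here $c$ and $C$ do not depend on $\nu$.

### 6.3 Step 3: the base case

**Lemma 5.** With probability $1-O(n^{-10})$,

$$\varphi_0\lesssim L\sqrt{r/d}\le\chi,\qquad\beta_0\lesssim L/\sqrt d,\qquad w_0\lesssim L\sqrt{(r+\log n)/d}\lesssim1.$$

### 6.4 Step 4: proof of Theorem 1

The vectors $u_j=\Sigma^{-1/2}x_j^\star$ satisfy $\|u_j\|^2\le\mu r$ and $\sum_ju_ju_j^\top=nI$. For $h\in(0,1)$, Fact 2 in Appendix C gives

$$\mathbb P\{\lambda_{\min}(G_i^\star)\le h\}\le r\exp\big(-(1-h+h\log h)\,d/(\mu r)\big).$$

Choose $h=2\gamma$ so small that $(1+\varepsilon)(1-h+h\log h)\ge1+\varepsilon/2$. Then $G_i^\star\succeq2\gamma I$ for all $i$, with probability at least $1-n^{-\varepsilon/2}$.

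By Lemma 5, there is a constant $B$ with $w_0\le B-1$. Choose $\nu$ small in terms of $B$, and then $\chi$ small. Suppose that $t\le n$, $w_t\le B$ and $\varphi_t\le\varphi_0$.

Lemma 4 makes $|\Delta^t|_{\rm nb}$ as small as we wish. Deleting row $l$, or passing to the aligned $Y^{t,l}$, is a change of size $O(L/\sqrt d)$ in $|\cdot|_{\rm nb}$. Together with (3), this shows that (5) applies to the aligned pairs $(X^t,X^\star)$ and $(X^t_{U_l},Y^{t,l})$. We obtain three recursions.

- The first pair gives $\varphi_{t+1}\le(1-c)\varphi_t$.
- On $U_l$, the gradients of $f$ and $f_{U_l}$ differ by $R(X)_{U_l,l}\,x_l^\top$, whose norm is $O(L\|R(X)\|)$. So the second pair and (3) give $\beta_{t+1}\le(1-c)\beta_t+C(\chi\xi_t+\varphi_t)$.
- By Lemma 2, $\|\nabla f(X^t)\|_F\lesssim\sqrt n\varphi_t$. By Lemma 11 in Appendix C, the alignment therefore changes by $O(\varphi_t)$ in one step. Then (2) gives $\xi_{t+1}\le(1-\eta\gamma)\xi_t+C|\Delta^t|_{\rm nb}+C\varphi_t$.

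Add the last two and use Lemma 4 to get $w_{t+1}\le(1-c')w_t+C_\nu'\varphi_t$. Hence $w_{t+1}\le\rho^{t+1}(w_0+C''_\nu\varphi_0)\le B$ for a constant $\rho<1$. This closes the induction and proves both bounds for $t\le n$.

At $t=n$, the error $\|\Delta^t\|_F$ is exponentially small, and it dominates both $\|\Delta^t\|_{2,\infty}$ and $|\Delta^t|_{\rm nb}$. Thus (5) continues to apply to $(X^t,X^\star)$. For $t\ge n$ we get $\|\Delta^t\|_F\le\sqrt n\varphi_0(1-c)^t\le\varphi_0\rho^t$, after increasing $\rho$. ∎

## 7 Analysis for the threshold of a given matrix

From now on $L\lesssim1$. The lemmas in this section are proved in Appendix B. Put

$$\alpha=\log\log n,\qquad T=\lfloor\log n/\sqrt\alpha\rfloor,\qquad k_0=\lfloor\varepsilon\log n/(8\alpha)\rfloor.$$

### 7.1 Step 1: isolating the weak rows

**Lemma 6.** There is a constant $\gamma>0$ such that, with probability $1-O(n^{-\varepsilon/4})$, there is a partition $[n]=S\sqcup W$ with the following properties.

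1. $G_i^\star\succeq2\gamma I$ for all $i\in S$.
2. If $W\neq\emptyset$, then $d\lesssim\log n$ and $|W|\le n^{1/2-\varepsilon/4}$. No vertex of $W$ has a loop, and distinct vertices of $W$ are at graph distance greater than $2k_0+2$.

If $qd\ge(1+\varepsilon)\log n$, we may take $W=\emptyset$. In the sequential model, with probability $1-o(1)$, partitions with properties 1 and 2 exist simultaneously for all $m$ with $qnm/N\ge(\frac12+\varepsilon)\log n$.

Call the rows in $W$ *weak*. Every vertex has at most one weak neighbor, and $(|W|+1)^2/n\lesssim1/d$.

### 7.2 Step 2: induction hypotheses

We now align using the rows in $S$ only. Let $\bar X^t=X^tO^t$, where $O^t$ aligns $X_S^t$ with $X_S^\star$. Redefine $\Delta^t=\bar X^t-X^\star$, and put

$$f_t=f(X^t),\qquad\omega_t=\|O^{t+1}-O^t\|,\qquad F^t=R(X^t)_{SW}\bar X^t_W,\qquad a_i^t=\frac1d\sum_{j\in N(i)\cap S}\|\delta_j^t\|^2.$$

Thus $F^t$ is the contribution of the weak rows to the gradient on $S$.

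By Lemma 5, $\|\Delta_S^0\|_F^2\lesssim n/d$ and $\|\Delta^0\|_{2,\infty}\le B-1$ for a constant $B$. The hypothesis $\mathcal H_t$ is

$$\max_{s\le t}\|\Delta^s\|_{2,\infty}\le B,\qquad\max_{s\le t}\|\Delta_S^s\|_F^2\le\|\Delta_S^0\|_F^2+\frac nd,\qquad\max_i\sum_{s\le t}a_i^s\le\alpha^{-1/4}.$$

The last condition is a sum over time because a weak row need not forget earlier perturbations. All constants and $o(1)$ terms below are uniform in $t$.

### 7.3 Step 3: descent and boundedness of the rows

**Lemma 7.** Under $\mathcal H_t$, for all $s\le t$,

$$\|\Delta_S^{s+1}\|_F^2\le(1-c)\|\Delta_S^s\|_F^2+C\|F^s\|_F^2,\qquad\|F^s\|_F^2\lesssim|W|,\tag{6}$$

$$\|\Delta_S^s\|_F^2+\sum_{i\in W}\delta_i^{s\top}G_i^\star\delta_i^s\lesssim f_s\lesssim(1-c)^s\frac nd+|W|,\tag{7}$$

$$\lambda f_s\lesssim\|\nabla f(X^s)\|_F^2\lesssim f_s-f_{s+1}.\tag{8}$$

Moreover, $\omega_s^2\lesssim\|\nabla f(X^s)\|_F^2/n$ and $\sum_{s\le t}\omega_s=o(1)$.

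The last bound does not depend on $\lambda$. This is what permits arbitrarily flat rows.

**Lemma 8.** Under $\mathcal H_t$, we have $\|\Delta^{t+1}\|_{2,\infty}\le B$. For $j\in S$ and $s\le t$,

$$\|\delta_j^{s+1}\|^2\le(1-c)\|\delta_j^s\|^2+C\big(a_j^s+\|F_j^s\|^2+\omega_s^2\big).\tag{9}$$

Furthermore,

$$\sum_{s\le t+1}\|\delta_j^s\|^2\lesssim1\quad(j\in S),\qquad\sum_{s\le t}\sum_{j\in N(i)}\|F_j^s\|^2\lesssim\frac1d\quad(i\in W).\tag{10}$$

### 7.4 Step 4: neighborhood averages

Let $t_l$ be the largest $t\le T$ with $\sum_{s\le t}\|D^{s,l}\|_F^2\le n/\sqrt d$, or $-1$ if there is none. Put $\psi_j^l=\min\{1,\sum_{s\le t_l}\|D_j^{s,l}\|^2\}$.

Apply Lemma 3 to the column with entries $(\psi_j^l)^{1/2}$, taking $\nu=\alpha^{-1/2}$. Since $\sqrt d\gtrsim e^{\alpha/2}$, with probability $1-O(n^{-10})$,

$$\frac1d\sum_{j\in N(l)\setminus\{l\}}\psi_j^l\le2\alpha^{-1/2}\qquad\text{for all }l.\tag{11}$$

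This event does not involve the partition. On this event and those of Lemmas 1, 5 and 6, the whole induction is deterministic.

**Lemma 9.** Under $\mathcal H_t$, and also for $t=-1$, we have $\max_l\sum_{s\le\min(t+1,T)}a_l^s\lesssim\alpha^{-1/2}$.

**Lemma 10.** Under $\mathcal H_t$, we have $\max_i\sum_{T\le s\le t+1}a_i^s\lesssim1/\log n$.

### 7.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Lemma 9 with $t=-1$ gives $\mathcal H_0$. Given $\mathcal H_t$, the three parts of $\mathcal H_{t+1}$ follow from Lemma 8, from (6), and from Lemmas 9 and 10, respectively. So $\mathcal H_t$ holds for all $t$, which proves (a).

By (8), $f_t\le(1-c\lambda)^tf_0$ and

$$\|\nabla f(X^t)\|_F\lesssim\lambda^{-1/2}\big(\sqrt{f_t}-\sqrt{f_{t+1}}\big).$$

Summing over time and using $f_0\lesssim n$ proves (b).

If every $G_i^\star$ is nonsingular, then (7) gives $\Delta^t\to0$. Otherwise, $G_i^\star v=0$ for some $i$ and some unit $v$. This vertex is weak, so it has no loop. Replacing $x_i^\star$ by $x_i^\star+hv$ then preserves every observed entry, for all real $h$. Since the other rows span $\mathbb R^r$, the resulting matrices are distinct and have rank $r$. This proves (c). Part (d) is contained in Lemma 6. ∎

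*Proof of Theorem 3.* Choose $\varepsilon$ with $(\frac12+\varepsilon)/q<(1-\varepsilon)/q_0$. Let $m_0$ be the least $m$ with $qnm/N\ge(\frac12+\varepsilon)\log n$.

A binomial variable with parameters $(N,m/N)$ equals $m$ with probability at least $1/(N+1)$. Hence the events of Lemmas 1 and 5 and of (11) fail for a given $\Omega_m$ with probability $O(n^{-8})$. By a union bound and Lemma 6, parts (a)–(c) of Theorem 2 hold simultaneously for all $m\ge m_0$, with probability $1-o(1)$.

It remains to show that $\tau>m_0$. Sample at rate $p'=(1-\varepsilon)\log n/(q_0n)$. Count the vertices with no loop and no neighbor in the support of $U^\star v$. The mean count is at least $n(1-p')^{q_0n+1}\to\infty$. For two distinct vertices, the joint probability is at most $(1-p')^{-1}$ times the product of the marginals. By Chebyshev's inequality, such a vertex exists with probability $1-o(1)$, and then the completion is not unique.

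Under the coupling in Appendix B.1, this sample contains $\Omega_{m_0}$ with probability $1-o(1)$. So $\tau>m_0$. Uniqueness persists for $m\ge\tau$, and Theorem 2(c) finishes the proof. ∎

## 8 Discussion

Several questions remain. The condition $np\gtrsim\mu^2r^2$ comes from deterministic bounds such as (3), and it confines the sharp constant to $\mu r=o(\log n)$. We do not know whether the condition $q_0<2q$ can be removed; without it, weak rows may be adjacent at time $\tau$. Theorems 2 and 3 are asymptotic, and their proofs require very large $n$. Extensions to noisy and rectangular matrices are also left open.

## A Proofs for Section 6

### A.1 Proof of Lemma 1

Fact 1 applies to $E$ with $(\sigma,\sigma_*)=(d^{-1/2},1/d)$. It applies to $E\circ M^\star$ with $(L\sqrt{\kappa/d},L^2/d)$. Since $d\gtrsim L^2\log n$, both norm bounds follow.

A given degree exceeds $20d$ with probability at most $(e/20)^{20d}\le n^{-19}$. This gives $G_i^\star\preceq20L^2I$. In the setting of Theorem 1, Fact 2 gives $G_i^\star\preceq20\kappa I$, except with probability $r(e/20)^{20d/(\mu r)}$.

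The last bound is the matrix Bernstein inequality, with summands bounded by $L^2/d$ and variance at most $\kappa L^2/d$. ∎

### A.2 Proof of Lemma 2

Write $R_X=R_U(X)$, $R_Y=R_U(Y)$, $\bar R=(R_X+R_Y)/2$ and $\mathcal Q=\sum_iV_i^\top G_i(Z)V_i$. We have

$$XX^\top-YY^\top=VZ^\top+ZV^\top,\qquad\nabla f_U(X)-\nabla f_U(Y)=(R_X-R_Y)Z+\bar RV.$$

Expanding,

$$\langle(R_X-R_Y)Z,V\rangle=\tfrac1{2d}\|A_{UU}\circ(XX^\top-YY^\top)\|_F^2=\mathcal Q+\tfrac1n\operatorname{tr}\big((Z^\top V)^2\big)+\sum_{i,j\in U}E_{ij}\langle V_i\otimes Z_i,Z_j\otimes V_j\rangle.$$

The trace is nonnegative because $Z^\top V$ is symmetric.

Split the last sum into the blocks $S\times U$, $W\times S$ and $W\times W$. Since $\|E_{WW}\|=|W|/n$, the sum is at most $2\theta\|V_S\|_F\|V\|_F+b^2|W|\|V\|_F^2/n$ in absolute value. Likewise, $\bar R_{WW}=0$ gives $|\langle\bar RV,V\rangle|\le2\theta\|V_S\|_F\|V\|_F$.

For any scalars $c_j$, with sums over $N(i)\cap U$, we have $\|\frac1d\sum_jc_jZ_j\|^2\le\frac\Gamma d\sum_jc_j^2$. Hence $\|(R_X-R_Y)Z\|_F^2\le4\Gamma\mathcal Q$. This proves the Lipschitz bound, and also

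$$\|\nabla f_U(X)-\nabla f_U(Y)+F\|_F^2\le8\Gamma\mathcal Q+4\theta^2\|V\|_F^2+4\|F\|_F^2.$$

Now expand $\|V^+\|_F^2$, and use $8\eta\Gamma\le1$ and $\mathcal Q\ge\gamma\|V_S\|_F^2$. This gives (4).

The first part of (5) follows from $2|\langle F,V\rangle|\le\frac\gamma4\|V\|_F^2+\frac4\gamma\|F\|_F^2$. The second follows from the expansion above. ∎

### A.3 Proof of Lemma 3

Condition on $D\ne0$, and call the claimed bound $h$. The summands of $G_l(D)$ have norm at most $\|D\|_{2,\infty}^2/d$, and $\|\mathbb EG_l(D)\|\le\|D\|_F^2/n$. By Fact 2,

$$\mathbb P\{\|G_l(D)\|\ge h\}\le k\big(e^{1-C/\nu}\big)^{\nu d/L^2}\le n^{-12}$$

for a large enough $C$. ∎

### A.4 Proof of Lemma 4

Fix $t$ and $l$, and write $U=U_l$ and $X=X^tH^t$. Align $Y=Y^{t,l}$ with $X_U$, and put $V=X_U-Y$. Since $X^{\star\top}X$ is symmetric,

$$\|\operatorname{skew}(X_U^{\star\top}Y)\|_F\lesssim L\|\delta_l\|+\sqrt n\|V\|_F.$$

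Lemma 11 and $\|Y\|\lesssim\sqrt n$ give

$$\|D^{t,l}-\Delta_U^t\|_F\lesssim\|V\|_F+L\|\delta_l\|/\sqrt n\lesssim Lw_t.$$

Apply Lemma 3 to $D^{t,l}$. Allowing for a loop at $l$, we get

$$\|G_l(\Delta^t)\|^{1/2}\lesssim\sqrt\nu\,w_t+e^{C/\nu}\big(\varphi_t+Lw_t/\sqrt n\big)+Lw_t/\sqrt d.$$

For small $\chi$, this is the claim. A union bound over $l$ and $t\le n$ completes the proof. ∎

### A.5 Proof of Lemma 5

Let $\widehat M=A\circ M^\star/d=M^\star/n+E\circ M^\star$, and put $K_U(X)=XX^\top/n-\widehat M_{UU}$. Weyl's inequality and Lemma 1 give

$$K(X^0)X^0=0,\qquad\|K(X^0)\|\lesssim L/\sqrt d.$$

So $\|X^0X^{0\top}-M^\star\|_F\lesssim nL\sqrt{r/d}$, and Fact 3 bounds $\varphi_0$. The same statements hold for $Y^{0,l}$ on $U=U_l$. In particular, $L\beta_0/\sqrt n\lesssim\chi$.

Let $X=X^0H^0$. Align $Y=Y^{0,l}$ with $X_U$, and put $V=X_U-Y$ and $Z=(X_U+Y)/2$. The computation in A.2 gives

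$$\langle K_U(X_U)X_U-K_U(Y)Y,V\rangle\ge\tfrac1n\|VZ^\top\|_F^2-O(L/\sqrt d)\|V\|_F^2\ge\tfrac14\|V\|_F^2.$$

Here $K_U(Y)Y=0$ and $K_U(X_U)X_U=-K(X)_{U,l}\,x_l^\top$. Therefore $\beta_0\lesssim(1+\xi_0)L/\sqrt d$.

Row $l$ of the equation $K(X)X=0$ reads

$$\frac{X^\top X}n\,x_l=G_l^\star x_l^\star+\frac1d\sum_{j\in N(l)}\delta_jx_j^{\star\top}x_l^\star.$$

Since $\|X^\top X/n-\Sigma\|\lesssim\varphi_0$, this gives $\xi_0\lesssim L\sqrt{\log n/d}+|\Delta^0|_{\rm nb}+\varphi_0$.

Add the bounds on $\xi_0$ and $\beta_0$. Apply Lemma 4 with a small constant $\nu$, and absorb the multiples of $w_0$. This bounds $w_0$, and then $\beta_0$. ∎

## B Proofs for Section 7

### B.1 Proof of Lemma 6

Let $u_j=\Sigma^{-1/2}x_j^\star$. Take a net of the unit sphere with mesh $\vartheta/(2\sqrt{\mu r})$; it has bounded size. For each net point $v$, the set $I_v=\{j:|u_j^\top v|\ge\vartheta\}$ has at least $qn$ elements. If $i$ has at least $h$ neighbors in every $I_v$, then $G_i^\star\succeq\frac{h\vartheta^2}{4d}I$.

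By Chernoff's bound, there is a small constant $c_0$ such that, for any fixed $J$ with $|J|\le\log n$,

$$\mathbb P\{i\text{ has fewer than }c_0np\text{ neighbors in some }I_v\setminus J\}\lesssim e^{-(1-\varepsilon/8)qnp}.\tag{12}$$

If $qd\ge(1+\varepsilon)\log n$, a union bound allows $W=\emptyset$. If $qd\ge30\log n$, the failure probability is $O(n^{-20})$. That bound transfers to all corresponding $\Omega_m$, as in the proof of Theorem 3.

For $qd\le30\log n$, couple all sampling models by giving the positions independent uniform labels and revealing them in increasing order. Let $\Omega_-$ and $\Omega_+$ be the Bernoulli samples with

$$qnp_-=(\tfrac12+\tfrac34\varepsilon)\log n,\qquad qnp_+=60\log n.$$

The Bernoulli sample under consideration lies between them. With probability $1-o(1)$, so do all the sets $\Omega_m$ under consideration.

Let $W$ consist of the vertices with fewer than $c_0np_-$ neighbors in some $I_v$, in the graph $\Omega_-$. Property 1 then holds.

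At rate $p_-$, the bound (12) is at most $n^{-1/2-\varepsilon/2}$. Markov's inequality gives the bound on $|W|$, except with probability $n^{-\varepsilon/4}$. The expected number of weak vertices with a loop in $\Omega_+$ is at most $np_+n^{-1/2-\varepsilon/2}$.

Finally, fix a path with $h\le2k_0+2$ edges, and let $J$ be its vertex set. Its presence in $\Omega_+$ and the events (12) at its two endpoints depend on disjoint sets of labels. So the expected number of such paths with two weak endpoints is at most

$$\sum_{h\le2k_0+2}n^{h+1}p_+^h\,n^{-1-\varepsilon}=n^{-3\varepsilon/4+o(1)}.\qquad∎$$

### B.2 Proof of Lemma 7

Fix $s\le t$, write $X=\bar X^s$, and drop the time index. By $\mathcal H_t$ and (3),

$$\max_i\tfrac1d\textstyle\sum_{j\in N(i)}\|\delta_j\|^2=o(1),\qquad G_i(X)=G_i^\star+o(1),\qquad\|R(X)\|\lesssim d^{-1/2}.\tag{13}$$

These bounds survive the deletion of $W$ or of any single vertex. Put $e_{ij}=x_i^\top x_j-M^\star_{ij}$.

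**1. Error bounds.** The first part of (5), with $U=S$ and $Y=X_S^\star$, gives the recursion in (6). The matrix $F$ has at most $20d|W|$ nonzero rows, each of norm $O(1/d)$. This completes (6).

Bounded rows and the degree bound give $f\lesssim\|\Delta\|_F^2$. With (6), this is the upper bound in (7).

The second part of (5) gives $\|\Delta_S\|_F^2\lesssim f$. For $i\in W$, all neighbors lie in $S$, and $\delta_i^\top x_j^\star=e_{ij}-x_i^\top\delta_j$. Squaring and summing completes (7).

**2. Descent.** We have $\|\nabla f\|_F^2\le4\Gamma f\lesssim n/d$. By (2), $\|\nabla_jf\|\lesssim\|\delta_j\|+o(1)$. So (13) holds along the segment from $X$ to $X-\eta\nabla f$.

At a point $X'$ of this segment, the Hessian has norm at most $2\max_i\|G_i(X')\|+\|R(X')\|\le3\Gamma$. Hence $f_{s+1}\le f_s-\frac\eta2\|\nabla f\|_F^2$.

**3. A gradient inequality.** Assume $f>0$, since otherwise there is nothing to prove. Direct expansion gives

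$$\langle\nabla f,\Delta\rangle=2f+\tfrac12\langle R(X),\Delta\Delta^\top\rangle.$$

Every edge has an endpoint in $S$. So (13) and (7) give

$$\tfrac1d\textstyle\sum_{i,j}A_{ij}\|\delta_i\|^2\|\delta_j\|^2=o(1)\|\Delta_S\|_F^2=o(f).$$

By Cauchy–Schwarz, $\langle\nabla f,\Delta\rangle\ge f$.

Let $\Lambda$ consist of $1$ and all eigenvalues in $(0,1)$ of the matrices $G_i^\star$, $i\in W$. For a small constant $c_1$, define the nondecreasing function

$$\ell(y)=\min\Big\{z\in\Lambda:\ z\ge\min\Big(1,\frac{c_1y}{|W|+1}\Big)\Big\}.$$

Let $\Delta^{\rm low}$ vanish on $S$. For $i\in W$, let its $i$th row be the projection of $\delta_i$ onto the eigenspaces of $G_i^\star$ with eigenvalue below $\ell(f)$. By (7),

$$\|\Delta-\Delta^{\rm low}\|_F^2\lesssim f/\ell(f).$$

The eigenvalues below $\ell(f)$ are smaller than $c_1f/(|W|+1)$. Using $x_j=x_j^\star+\delta_j$ and the disjointness of the sets $N(i)$, $i\in W$, we get

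$$|\langle\nabla f,\Delta^{\rm low}\rangle|\le2\sqrt f\,\Big(\frac1d\sum_{i\in W}\sum_{j\in N(i)}(x_j^\top\delta_i^{\rm low})^2\Big)^{1/2}\le C\sqrt f\Big(\sqrt{c_1f}+\frac{\|\Delta_S\|_F}{\sqrt d}\Big)\le\frac f2.$$

Thus $\langle\nabla f,\Delta-\Delta^{\rm low}\rangle\ge f/2$, and so $\|\nabla f\|_F^2\gtrsim f\,\ell(f)\ge\lambda f$. This completes (8).

**4. Length of the trajectory.** Steps 2 and 3 give

$$\sum_{s\le t}\|\nabla f(X^s)\|_F\lesssim\sum_{s\le t:\,f_s>0}\frac{f_s-f_{s+1}}{\sqrt{f_s\ell(f_s)}}\le\int_0^{f_0}\frac{dy}{\sqrt{y\,\ell(y)}}\lesssim\sqrt{n/d}+|W|^{3/2}.\tag{14}$$

For the last inequality, the region where $\ell(y)=1$ contributes $O(\sqrt{f_0})$. There are at most $r|W|$ other values $z\in\Lambda$. Each is attained only for $y\le z(|W|+1)/c_1$, and so contributes $O(\sqrt{|W|+1})$.

**5. Rotation.** Both $X_S^{\star\top}X_S$ and $X^\top\nabla f=X^\top R(X)X$ are symmetric. Therefore

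$$\operatorname{skew}\big(X_S^{\star\top}(X-\eta\nabla f)_S\big)=\eta\operatorname{skew}\big(\Delta_S^\top(\nabla f)_S+X_W^\top(\nabla f)_W\big).$$

Lemma 11 and (6) yield

$$\omega_s\lesssim\frac{(1-c)^{s/2}\sqrt{n/d}+\sqrt{|W|}}n\,\|\nabla f(X^s)\|_F.$$

This gives the bound on $\omega_s^2$. With (14) and $\|\nabla f\|_F^2\lesssim n/d$, it also gives

$$\sum_{s\le t}\omega_s\lesssim\frac1d+\sqrt{\frac{|W|}n}+\frac{|W|^2}n=o(1).\qquad∎$$

### B.3 Proof of Lemma 8

For $i\in W$, let $\varrho_i=\frac1d\sum_{j\in N(i)}e_{ij}^2$. Since $\delta_i^\top x_j=e_{ij}-x_i^{\star\top}\delta_j$,

$$\langle\nabla_if,\delta_i\rangle\ge\tfrac34\varrho_i-L^2a_i,\qquad\|\nabla_if\|^2\le\Gamma\varrho_i.$$

Realignment changes the norm of a row error by at most $L\omega_s$. Hence

$$\|\delta_i^{s+1}\|^2\le\|\delta_i^s\|^2-\eta\varrho_i^s+C(a_i^s+\omega_s).$$

Summing over $s$ gives

$$\|\delta_i^{t+1}\|^2+\eta\sum_{s\le t}\varrho_i^s\le(B-1)^2+o(1).$$

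This bounds the weak rows. Since $\sum_{j\in N(i)}\|F_j^s\|^2\lesssim\varrho_i^s/d$, it also proves the second part of (10).

For $j\in S$, apply (2) with $U=S$:

$$\|\delta_j^{s+1}\|\le(1-\eta\gamma)\|\delta_j^s\|+\eta L\sqrt{\Gamma a_j^s}+\eta\|F_j^s\|+L\omega_s.$$

Young's inequality gives (9). The forcing terms in (9) have total sum $o(1)$. This bounds the remaining rows and proves the first part of (10). ∎

### B.4 Proof of Lemma 9

Fix $l$, and put $U=U_l$ and $t'=\min(t+1,T)$. Align $Y^{s,l}$ with $\bar X^s_U$, and let $V^s=\bar X^s_U-Y^{s,l}$. By Lemma 5, $\|V^0\|_F^2\lesssim1/d$.

Suppose that $s<t'$ and $\|V^s\|_F\le1$. By (13) and (3), Lemma 2 applies on $U$ with $\theta\lesssim d^{-1/2}$. Take $F=R(X^s)_{U,l}\,\bar x_l^{s\top}$ in that lemma. This matrix has at most $20d$ nonzero rows, each of norm $O(1/d)$, and at most one of them is weak. So

$$\|F\|_F^2\lesssim1/d,\qquad|\langle F,V^s\rangle|\lesssim d^{-1/2}\|V^s_{S\cap U}\|_F+1/d.$$

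In (4), the negative term absorbs the terms linear in $\|V^s_{S\cap U}\|_F$, at a cost of $O(1/d)$. Thus $\|V^{s+1}\|_F^2\le\|V^s\|_F^2+C/d$. By induction, $\|V^s\|_F^2\lesssim T/d=o(1)$ for all $s\le t'$.

The sets $U$ and $S$ differ in at most $|W|+1$ rows, all bounded. As in A.4, Lemma 11 gives

$$\|D^{s,l}-\Delta_U^s\|_F\lesssim\|V^s\|_F+\frac{|W|+1}{\sqrt n}\lesssim\sqrt{T/d}.$$

With (6), this shows that

$$\sum_{s\le t'}\|D^{s,l}\|_F^2\lesssim\frac nd+T|W|+\frac{T^2}d=o\Big(\frac n{\sqrt d}\Big).$$

Hence $t'\le t_l$. For $j\in S\cap U$, the first part of (10) now gives

$$\sum_{s\le t'}\|\delta_j^s\|^2\lesssim\min\Big\{1,\sum_{s\le t'}\|\delta_j^s\|^2\Big\}\lesssim\psi_j^l+\sum_{s\le t'}\|D_j^{s,l}-\delta_j^s\|^2.$$

Sum over the neighbors of $l$ in $S$, divide by $d$, and use (11). A loop at $l$ contributes $O(1/d)$. Therefore

$$\sum_{s\le t'}a_l^s\lesssim\alpha^{-1/2}+T^2/d^2+1/d\lesssim\alpha^{-1/2}.$$

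For $t=-1$, this argument uses only the initial bounds. ∎

### B.5 Proof of Lemma 10

**1. A scalar inequality on the graph.** Choose $c_2>0$ with $(1+c_2)(1-c)\le1-c/2$, where $c$ is valid in (6), (7) and (9). Let $\pi_s=\min\{1,(1+c_2)^{s-T}\}$. Note that $\pi_0=\exp(-\Theta(\log n/\sqrt\alpha))$, so $T|W|\le\pi_0n$.

For $j\in S$, put

$$y_j=\sum_{s\le t+1}\pi_s\|\delta_j^s\|^2,\qquad g_j=\sum_{s\le t}\|F_j^s\|^2,$$

and set both to zero on $W$.

By (8), the squared gradient norm is $O(f_s)$, and its sum over $T\le s\le t$ is $O(f_T)$ when $t\ge T$. So (7) gives

$$\sum_{s\le t}\pi_s\omega_s^2\lesssim\frac1n\sum_{s\le t}\pi_s\|\nabla f(X^s)\|_F^2\lesssim\pi_0.$$

Multiply (6) and (9) by $\pi_{s+1}\le(1+c_2)\pi_s$, sum over $s$, and use (10). With $P=A/d$, we obtain

$$\|y\|_1\lesssim\pi_0n,\qquad y\le C_1(Py+g+\pi_0\mathbf 1)\quad\text{entrywise}.$$

Iterating $k=\lceil3\log n/\alpha\rceil$ times gives

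$$y\le C_1^kP^ky+\sum_{h<k}C_1^{h+1}P^h(g+\pi_0\mathbf 1).\tag{15}$$

**2. Powers of $P$.** The absolute row sums of $P$ and $E$ are at most $21$. Also,

$$P^h=E^h+\sum_{j<h}P^{h-1-j}\,\frac{\mathbf 1\mathbf 1^\top}n\,E^j.$$

Therefore

$$\max_{i,j}(P^h)_{ij}\le(C/\sqrt d)^h+h\,21^h/n.\tag{16}$$

Since $d\ge e^\alpha/2$, the entries of $P^k$ are at most $C^k/n$. So the terms of (15) that do not involve $g$ sum to at most

$$C^k\pi_0=\exp\big(O(\log n/\alpha)-\Theta(\log n/\sqrt\alpha)\big)\le1/\log n.$$

**3. The influence of the weak rows.** By (10), $g$ is supported on the sets $N(i)$, $i\in W$, with mass $O(1/d)$ on each. By Lemma 6, a ball of radius $k_0$ meets at most one of these sets. Hence, for $h\le k_0$, the norm $\|P^hg\|_\infty$ is at most $C/d$ times the right side of (16). These terms contribute $O(1/d)$ to (15).

In particular, $\|P^{k_0}g\|_\infty\le n^{-\varepsilon/16+o(1)}$. The terms with $k_0<h<k$ therefore contribute at most

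$$C^k\|P^{k_0}g\|_\infty\le n^{-\varepsilon/16+o(1)}.$$

Thus $\|y\|_\infty\lesssim1/\log n$. Finally, $\sum_{T\le s\le t+1}a_i^s\le(Py)_i\le20\|y\|_\infty$. ∎

## C Technical lemmas

**Lemma 11.** Let $H$ align $X$ with $Y$, and suppose that the symmetric part of $Y^\top X$ is at least $\frac n2I$. Then

$$\|H-I\|_F\le\tfrac4n\|\operatorname{skew}(Y^\top X)\|_F.$$

*Proof.* Let $C_+$ and $C_-$ be the symmetric and skew parts of $Y^\top X$. Optimality gives $\operatorname{tr}(Y^\top X(H-I))\ge0$. Since $(I-H)(I-H)^\top=2I-H-H^\top$,

$$\tfrac n4\|H-I\|_F^2\le\operatorname{tr}(C_+(I-H))\le\operatorname{tr}(C_-(H-I))\le\|C_-\|_F\|H-I\|_F.\qquad∎$$

We also use three published results.

**Fact 1** ([17, Corollary 3.12 and Remark 3.13]). Let an $n\times n$ symmetric matrix have independent centered entries on and above the diagonal, bounded by $\sigma_*$. Suppose the variances in each row sum to at most $\sigma^2$. Then its norm is at most $C(\sigma+\sigma_*\sqrt{\log n})$ with probability at least $1-n^{-10}$, for an absolute constant $C$.

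**Fact 2** ([18, Theorems 1.1 and 1.4]). Let $G$ be a sum of independent $k\times k$ PSD matrices of norm at most $b$, with $m_-I\preceq\mathbb EG\preceq m_+I$. For $h\ge em_+$ and $z\in(0,1)$,

$$\mathbb P\{\|G\|\ge h\}\le k(em_+/h)^{h/b},\qquad\mathbb P\{\lambda_{\min}(G)\le zm_-\}\le ke^{-(1-z+z\log z)m_-/b}.$$

For all $h>0$, the Bernstein inequality gives

$$\mathbb P\{\|G-\mathbb EG\|\ge h\}\le2k\exp\Big(-\frac{h^2/2}{bm_++bh/3}\Big).$$

**Fact 3** ([19, Lemma 5.4]). If $X$ and $Y$ have $r$ columns, then

$$\|XX^\top-YY^\top\|_F^2\ge2(\sqrt2-1)\,\sigma_r(Y)^2\operatorname{dist}(X,Y)^2.$$

## References

[1] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. *Found. Comput. Math.*, 2020.

[2] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

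[3] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.

[4] R. Sun, Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016.

[5] J. Chen, D. Liu, X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. *IEEE Trans. Inf. Theory*, 2020.

[6] L. Ding, Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.

[7] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[8] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[9] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[10] Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

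[11] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[12] A. Lew, E. Nevo, Y. Peled, O. Raz. Sharp threshold for rigidity of random graphs. *Bull. Lond. Math. Soc.*, 2023.

[13] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[14] S. Bhojanapalli, P. Jain. Universal matrix completion. *ICML*, 2014.

[15] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.

[16] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[17] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

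[19] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
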